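# Public Goods Games on Random Directed Networks of Large Constant Degree: Uniqueness of Equilibrium and an Asymptotically Sharp Threshold for Well-Posedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Digital public goods spread through large directed networks in which each user depends on few others. Cheng, Deng and Ma modeled this by a game with identical players, quadratic values and quadratic costs, on a directed Erdős–Rényi network with $n$ vertices and constant mean degree $p_0$. They proved that the Nash equilibrium (NE) is unique with probability at least $1/2$ when the ratio of cost curvature to value curvature exceeds a bound of order $\sqrt n$. They conjectured that a polylogarithmic bound suffices.

We remove the dependence on $n$ and identify the leading constant in $p_0$. For every $\varepsilon>0$ and every sufficiently large fixed $p_0$, a ratio of at least $(1+\varepsilon)\sqrt{p_0/2}$ makes the game well-posed with probability tending to one: it has exactly one NE, and all sufficiently accurate approximate equilibria are close to it. For well-posedness this constant is optimal. If the ratio lies between $\varepsilon\sqrt{p_0}$ and $(1-\varepsilon)\sqrt{p_0/2}$, there are arbitrarily many mutually distant approximate equilibria of any prescribed accuracy. We do not prove that exact equilibria are multiple in that range.

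The proof combines an entropy inequality, which determines equilibria up to a vanishing average error, with an induction that descends from large sets of players to single players.

## 1 Introduction

A software library or a public dataset benefits those who build on it, and this dependence is rarely mutual. Each user also relies on a limited number of sources, however large the community becomes. Sparse directed networks are therefore a natural setting for digital public goods. To predict contributions, or the effect of a subsidy, one needs to know whether the network determines the equilibrium.

Cheng, Deng and Ma [9] studied networked public goods games with convex costs and gave several sufficient conditions for uniqueness. In their case study, players have values $ak-bk^2$ and costs $c_0x^2/2$, and each directed link is present with probability $p_0/n$. They showed that the NE is unique with probability at least $1/2$ if
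$$\frac{c_0}{2b}>2p_0+p_0^2+\sqrt{n(8p_0+10p_0^2+4p_0^3)},$$
and suggested that $\sqrt n$ could be replaced by $\mathrm{poly}\log n$.

The underlying question is how much convexity a typical sparse network needs. General criteria do not settle it. Monotonicity of the game is destroyed by vertices of high degree. Contraction arguments charge every path of influence with its absolute value, although most of this influence cancels. Neither approach uses the fact that free riders do not transmit small changes at all.

This paper shows that, for large $p_0$, the ratio needed for well-posedness is $(1+o(1))\sqrt{p_0/2}$.

### 1.1 Results and Techniques

Write $d=p_0$ and $\delta=2b/(2b+c_0)$. Fix $\varepsilon>0$ and $d\ge d_0(\varepsilon)$, and let $n\to\infty$.

- If $\delta^2d\le2-\varepsilon$, then with high probability the NE is unique and every sufficiently accurate approximate equilibrium is close to it (Theorem 3.1). A money redistribution moves the equilibrium by at most $n^{o(1)}$ times its own size (Corollary 4.1).
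- If $2+\varepsilon\le\delta^2d\le1/\varepsilon$, then with high probability there are arbitrarily many approximate equilibria, whose mutual distances do not shrink as the accuracy improves (Theorem 3.2).

The first step of the proof is an entropy inequality. It bounds the deviation of an equilibrium from a fixed-point equation on a tree by the logarithm of a Jacobian determinant. One test function then shows that, when $\delta^2d\le2-\varepsilon$, no equilibrium has enough contributors to make this determinant exponentially large. Consequently all equilibria agree up to a vanishing average error.

The main difficulty is exact uniqueness. Two equilibria could still differ on $\sqrt n$ players, which entropy estimates cannot detect. Excluding this requires that contributors have their expected density near every small set, although the set of contributors depends on the entire network. We prove two implications. Control of contributors down to a given scale yields stability down to that scale. Stability lets us delete a set of players without affecting the status of most of their neighbors, which yields control at the next scale.

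### 1.2 Related Works

**Networked Public Goods Games.** The subject began with Bramoullé and Kranton [6]. Uniqueness conditions for undirected networks use the lowest eigenvalue [3, 7], and Parise and Ozdaglar [21] treat general networks through variational inequalities. Dynamics and computation are studied in [5, 18, 20]. For our model, the best condition we can extract from earlier work comes from contraction. For $p_0>1$ the spectral radius of the network tends to $p_0$ [11], so $c_0/2b>p_0-1$ suffices.

**Random Ecosystems.** Our equilibrium equation also describes uninvadable equilibria of Lotka–Volterra systems. For dense independent interactions, a transition at normalized variance $2$ was predicted by Opper and Diederich [19] and Bunin [8], and was studied through Kac–Rice computations by Ros et al. [23]. The value $2$ is due to this literature. Rigorous treatments include [2, 10], where uniqueness comes from positive definiteness. For independent interactions this requires variance below $1/2$. Expected numbers of equilibria in random neural networks are estimated in [25], and sparse ecosystems are studied by physical methods in [17]. We know of no earlier uniqueness theorem near this threshold at constant degree.

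**Probabilistic Tools.** We use recursive distributional equations as in Aldous and Bandyopadhyay [1]. Our entropy inequality is a smoothed Kac–Rice count, related in spirit to the inequalities of Backhausz and Szegedy [4]. The splitting of walks in Lemma 3.8 adapts Haagerup's argument for free groups [13]. Deleting players to gain independence is the idea of the cavity method.

## 2 Models

Player $i\in[n]$ chooses an effort $x_i\ge0$, obtains the gain $k_i=x_i+\sum_jA_{ij}x_j$, and has utility $f(k_i)-c_0x_i^2/2$. Here $f(k)=ak-bk^2$ for $k\le a/2b$, and $f$ is constant afterwards, with $a,b,c_0>0$. We omit the nonbinding effort cap of [9].

The entries $A_{ij}$, $i\ne j$, are independent Bernoulli variables of mean $d/n$, and $A_{ii}=0$. We read $A_{ij}=1$ as an edge $j\to i$. Measuring effort in units of $a/(2b+c_0)$, the best response is
$$\mathrm{BR}(x)=z_+,\qquad z=\mathbf 1-\delta Ax .$$
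We call $z$ the *shortfall* of $x$ and put $\sigma^2=\delta^2d$. An NE is a fixed point of $\mathrm{BR}$, and Brouwer's theorem provides one in $[0,1]^n$.

**Definition 2.1 (Approximate Equilibrium).** A profile $x\in[0,1]^n$ is a *$\tau$-equilibrium* if $\|x-\mathrm{BR}(x)\|^2\le\tau n$.

Norms are Euclidean or spectral unless marked otherwise. We write $1_S$ for the projection onto the coordinates in $S$, and $u_S=1_Su$. Vectors tend to zero *in measure* if their empirical laws converge to the point mass at zero. "With high probability" (whp) refers to $n\to\infty$ with $d,\delta$ fixed. Constants $C$ and $L_1$ may depend on all fixed parameters, whereas $C_0$ denotes absolute constants.

### 2.1 The Tree Equation

**Definition 2.2 (Tree Equation).** A law on $[0,1]^k$ solves the *$k$-fold tree equation* if it is the law of $X=Z_+$, where $Z=\mathbf 1-\delta\sum_jX_j$ and the sum runs over a Poisson$(d)$ number of independent samples from that law.

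For $k=1$ a solution exists by Schauder's theorem. Each solution gives stationary labels $(X_v,Z_v)$ on the Poisson$(d)$ tree of in-neighbors, satisfying the best-response equation at every vertex [1]. Copies of these labels that are conditionally independent given the tree solve the $k$-fold equation.

We often use the Mecke formula [15]: the expectation of a sum over Poisson points is computed by adding the summation point to an independent copy of the process.

### 2.2 Typical Networks

Let $B_l^\pm(X;S)$ consist of $X$ and all vertices reached from $X$ in at most $l$ forward ($+$) or backward ($-$) steps, each ending in $S$. We omit $S$ when $S=[n]$.

**Lemma 2.1.** *Fix $c_1\in(0,1/2)$ and $d\ge d_0(c_1)$. The following hold whp.*

1. *For every $L\ge L_1$ there is a set $H_L$ with $|H_L|\le ne^{-5L}$ and $\|1_{H_L^c}A\|\le L^2$.*
2. *For $L\ge L_1$, every set of $s\le ne^{-L}$ vertices spans at most $(1+8\log d/L)s$ edges.*
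3. *Let $\Omega_{vv}=1$ if the in-degree and out-degree of $v$ are at most $2d$, and $\Omega_{vv}=1/\deg v$ otherwise, with $\Omega$ diagonal. Then $\|\Omega A\Omega-\frac dn\mathbf 1\mathbf 1^T\|\le C_0\sqrt d$.*
4. *Fix $\varphi_1>0$ and a rule assigning to each $U$ a set $P(U)\subseteq U^c$ of size at most $\varphi_1n$ that depends only on the edges inside $U^c$. If $U$ has at most $t\le n$ weakly connected components, then the number of edges between $U$ and $P(U)$ in each direction is at most $(\varphi_1+c_1)d|U|+Ct\log(en/t)$.*

Iterating part 4 with $P(U)=U^c$ gives
$$|B^\pm_l(X)|\le C\log(en/t)\,(2d)^l\,t\qquad\text{for }|X|\le t.\tag{1}$$

We also use the standard local convergence of the network, with all moments of neighborhood sizes, to the tree in which each vertex has Poisson$(d)$ new in-neighbors and out-neighbors.

Our proofs use countably many whp properties and convergences in probability. A deterministic sequence of networks with $n\to\infty$ is *typical* if it eventually has each property and realizes each convergence. If an event fails to hold whp, a diagonal choice produces a typical sequence on which it always fails. It therefore suffices to argue along typical sequences, and we pass to subsequences freely.

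## 3 Equilibrium Solutions on Random Networks

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $d_0$ such that, for all fixed $d\ge d_0$ and $\delta$ with $\delta^2d\le2-\varepsilon$:*

1. *whp the game has exactly one NE $x^*$;*
2. *for every $\rho>0$ there is $\tau>0$ such that whp every $\tau$-equilibrium $x$ satisfies $\|x-x^*\|^2\le\rho n$;*
3. *for every $\beta>0$, whp $\|x-x^*\|\le n^\beta\|x-\mathrm{BR}(x)\|$ for all $x\in[0,1]^n$.*

We call the game *well-posed* when parts 1 and 2 hold. For this property the constant $2$ cannot be increased.

**Theorem 3.2.** *For every $\varepsilon>0$ there is $d_0$ such that, for all fixed $d\ge d_0$ and $\delta$ with $2+\varepsilon\le\delta^2d\le1/\varepsilon$, there is $\rho>0$ with the following property. For every $k$ and $\tau>0$, whp there are $\tau$-equilibria $x^1,\dots,x^k$ with $\|x^i-x^j\|^2\ge\rho n$ for $i\ne j$.*

In Sections 3.1–3.3 we assume $\sigma^2\le2-\varepsilon$ and $d\ge d_0(\varepsilon)$. Proofs that are omitted or sketched here are given in full in the Appendix.

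### 3.1 Uniqueness on the Tree

**Lemma 3.3.** *There is $c=c(\varepsilon)\in(0,1)$ such that:*

1. *Every solution of the 1-fold equation has $\Pr(Z>0)\ge2/5$ and $\sigma^2\Pr(Z\ge0)\le1-c$.*
2. *Every solution $(X,X')$ of the 2-fold equation has $X=X'$.*
3. *Suppose $(Z,Y)$ has the law of $(1-\delta\sum X_j,-\delta\sum W_j)$, where the Poisson$(d)$ many pairs $(X_j,W_j)$ are independent copies of $(X,W)=(Z_+,DY)$. If $\mathbb 1\{Z>0\}\le D\le\mathbb 1\{Z\ge0\}$ and $\mathbb EW^2<\infty$, then $W=0$.*
4. *Almost surely on $\{Z=0\}$, only finitely many vertices reach the root through vertices with $Z_v\ge0$.*

By part 2, two conditionally independent labelings coincide. Hence the labels are functions of the tree.

### 3.2 Uniqueness up to a Vanishing Average Error

For a sequence $\ell\in\{0,1\}^n$, put $J=I+\delta A\,\mathrm{diag}(\ell)$ and
$$g(\ell)=\inf_{\eta>0}\limsup_n\frac1{2n}\log\det(J^TJ+\eta^2I).$$

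**Lemma 3.4 (Entropy Inequality).** *Along a typical sequence, let $k\le2$. For $p=1,\dots,k$, let $b_p\in\{0,1\}$, $\|x^p\|^2=O(n)$ and $h^p=b_p\mathbf 1-\delta Ax^p$. Let $\ell^p\in\{0,1\}^n$, and suppose $x^p-\ell^ph^p\to0$ in measure, with products taken coordinatewise. Suppose the empirical law of $(\ell_i,h_i)$ converges to a law under which $\ell$ is a function of $h$. Let $V=(b_p)_p-\delta\sum_jX_j$, summed over Poisson$(d)$ many independent copies of the limiting $\ell h$. Then*
$$\mathrm{KL}\big(\mathrm{law}(h)\,\|\,\mathrm{law}(V)\big)\le\sum_pg(\ell^p).$$

**Lemma 3.5.** *Along a typical sequence, let the fraction of ones in $\ell$ tend to $\varphi$. Put $\Gamma(\varphi)=\frac12(\varphi\log(\sigma^2\varphi)-\varphi+\sigma^{-2})$ if $\sigma^2\varphi>1$, and $\Gamma(\varphi)=0$ otherwise.*

1. *We have $g(\ell)\le\Gamma(\varphi)+C_0\sqrt\delta$.*
2. *If $c'>0$, $\sigma^2\varphi\le1-c'$ and $d\ge d_0(c')$, then $g(\ell)\le0$.*

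**Proposition 3.6.** *Along a typical sequence, let $x$ be an NE with shortfall $z$.*

1. *Every sequence of $o(1)$-equilibria $x'$ has $\|x'-x\|^2=o(n)$.*
2. *The network labeled by $z$ converges locally to the tree labeled by $Z$.*
3. *We have $\lim_{y\downarrow0}\limsup_n n^{-1}\#\{i:0<|z_i|\le y\}=0$.*

*Proof.* **Step 1: There are few contributors.** Let $\mu$ be a limit law of the shortfalls of a sequence of $o(1)$-equilibria. Let $X$ be the positive part of a sample from $\mu$, and $\varphi=\Pr(X>0)$. Label a player $1$ if her shortfall exceeds $y_n$, where $y_n\downarrow0$ slowly. Lemmas 3.4 and 3.5 give
$$\mathrm{KL}(\mu\,\|\,\mathrm{law}(V))\le\Gamma(\varphi)+C_0\sqrt\delta,\qquad V=1-\delta\textstyle\sum_jX_j.\tag{2}$$

We claim that (2) implies $\sigma^2\varphi\le1-c'(\varepsilon)$ for large $d$. Otherwise there are examples with $d\to\infty$, with $\sigma$ and $\varphi$ converging, and with $\sigma^2\varphi\to r_0\ge1$. In particular, the limit of $\varphi$ exceeds $1/2$.

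Let $y$ be a median of $X$ given $X>0$. By (2), $\Pr(0<V\le y)$ is bounded below. The concentration inequality for compound Poisson laws [22, Ch. III] bounds this probability above by $C_0(d\,\mathbb E\min\{1,\delta^2X^2/y^2\})^{-1/2}$. Hence $\Pr(X>d^{1/4}y)\to0$.

Put $s^2=\sigma^2\mathbb E[X^2;X\le d^{1/4}y]$. Then $s/y$ is bounded below, and the summands $\delta X_j$ with $X_j\le d^{1/4}y$ are $o(s)$. Up to $o(1)$ in Kolmogorov distance, $V/s$ is therefore a standard Gaussian $G$ plus an independent variable.

For $r>1$, consider
$$M(u)=\Pr(u+G\le0)+r\,\mathbb E\big[e^{-(r-1)(u+G)^2/2};\,u+G>0\big].$$
Integration by parts gives $M'(u)=-(r-1)u\,\mathbb E[e^{-(r-1)(u+G)^2/2};u+G>0]$. Thus $M\le M(0)=(1+\sqrt r)/2$.

Apply the inequality $\int\psi\,d\mu-\log\mathbb Ee^{\psi(V)}\le\mathrm{KL}$ to
$$\psi(t)=\mathbb 1\{t>0\}\Big(\log r-\tfrac{r-1}2\min\{t^2/s^2,K\}\Big).$$
We have $\mathbb E\min\{X^2/s^2,K\}\le\sigma^{-2}+o(1)$. Letting $d\to\infty$ and then $K\to\infty$ gives
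$$\varphi\log r-\frac{r-1}{2\sigma^2}-\log\frac{1+\sqrt r}2\le\Gamma(\varphi).$$
If $r_0=1$, differentiating at $r=1$ gives $\varphi\le1/2$, a contradiction. If $r_0>1$, the choice $r=r_0$ gives $\frac\varphi2\log r\le\log\frac{1+\sqrt r}2$. This is also impossible, because $\varphi\ge r/2$ and
$$\tfrac r4\log r>\tfrac{r-1}4\ge\log\tfrac{1+\sqrt r}2 .$$

**Step 2: Identification.** Return to a fixed large $d$. By Step 1 and Lemma 3.5(2), the label vectors of $x$ and $x'$ both have $g\le0$. By Lemma 3.4, every joint limit law of $(x,x')$ solves the 2-fold equation. Lemma 3.3(2) proves part 1.

Assign to each vertex the conditional expectation of $X$ given its depth-$R$ in-neighborhood, or $0$ if that neighborhood is not a tree. On the tree these values converge to $X$ in $L^2$, since $X$ is a function of the tree. For $R\to\infty$ slowly they form $o(1)$-equilibria. Thus part 1 implies part 2.

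By Lemma 3.3(4), the event $Z=0$ is almost surely witnessed by a finite subtree whose outside in-neighbors all have strictly negative shortfall. This condition is open. Wherever it holds in the finite network, the same finite recursion gives $z_i=0$ exactly. Hence $\liminf n^{-1}\#\{z_i=0\}\ge\Pr(Z=0)$, which proves part 3. ∎

### 3.3 Exact Uniqueness

Fix a typical sequence and an NE $x$ with shortfall $z$. With $c$ from Lemma 3.3, set
$$c_1=c/10,\qquad\varphi_1=\Pr(Z\ge0)+c_1,\qquad\lambda=(\varphi_1+2c_1)d,\qquad\theta=\delta^2\lambda<1.$$
For large $d$ we have $(2d)^{9/10}\le\lambda\le2d$. Choose $\nu>0$ with $\Pr(Z\ge-2\nu)<\varphi_1$, and let $S=\{i:z_i>-\nu\}$. Finally, put
$$\alpha=\frac1{40\log d},\qquad\gamma=\min\Big\{1,\frac\alpha2\log\frac1\theta\Big\},$$
fix any $\beta\in(0,\gamma/100]$, and let $\zeta=\beta/100$.

**Definition 3.1 (Tameness).** The set $S$ is *tame at size $t$* if $|B_l^\pm(X;S)|\le(n/t)^\zeta\lambda^lt$ whenever $|X|\le t$ and $l\le2\alpha\log(n/t)$.

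**Lemma 3.7.** *There is $\tau_0>0$ such that, for every $\tau>0$, the set $S$ is eventually tame at all sizes in $[\tau n,\tau_0n]$.*

Let $t_n$ be the least positive integer such that $S$ is tame at all integer sizes in $[t_n,\tau_0n]$. Lemma 3.7 says that $t_n=o(n)$. We will show that $t_n=1$.

**Lemma 3.8 (Small Sets).** *Let $L\ge L_1$ and $k=\lfloor\alpha L\rfloor$. Let $s_1\le s_0$ be positive integers in $[ne^{-4L},ne^{-L/2}]$, with $S$ tame at size $s_0$. Suppose $|N|\le s_0$ and that nonnegative vectors $u,r$ satisfy $u\le\delta1_{S\cup N}Au+r$. Then, for $|T|\le ne^{-L}$,*
$$\|u_T\|\le e^{5\zeta L}\Big(\frac{s_0}{s_1}\Big)^{1/10}\Big(e^{-\gamma L}\|u\|+\|r_{B_k^-(T)}\|+\max_{|H|<s_1}\|u_H\|\Big).$$

*Proof Sketch.* Small sets are nearly forests. A short directed walk in such a set first follows merging edges and then branching edges. The norm of $k$ steps is therefore governed by the square root of the number of paths, which tameness bounds by about $\lambda^k$. Vertices with too many paths are rare, and we treat them as sources. ∎

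We apply this lemma to a profile $x'\in[0,1]^n$ as follows. Put
$$w=x'-x,\qquad r=x'-\mathrm{BR}(x'),\qquad N=\{i:\delta(A|w|)_i>\nu\}.$$
Outside $S\cup N$ both shortfalls are nonpositive. Together with Lemma 2.1(1), this gives
$$|w|\le\delta1_{S\cup N}A|w|+|r|,\qquad|N|\le ne^{-5L}+L^4\|w\|^2/\nu^2\quad(L\ge L_1).\tag{3}$$

**Lemma 3.9 (Stability).** *There is no subsequence of profiles $x'\ne x$ for which $m=\max\{1,\|w\|^2\}$ satisfies $t_n\le m=o(n)$ and $\|r\|\le(m/n)^\beta\|w\|$.*

*Proof.* Suppose there is one. Put $L_*=\log(n/m)\to\infty$ and
$$E(L)=\max_{|T|\le ne^{-L}}\|w_T\|/\|w\|.$$
By (3), $|N|\le e^{\zeta L_*}m$. We show that $E(L)\le e^{-\beta L/4}$ for $L=L_*,L_*/2,L_*/4,\dots$, as long as $L$ exceeds a large constant.

For $L=L_*$, use Lemma 3.8 with $s_0=\lceil e^{\zeta L}m\rceil$ and $s_1=\lceil e^{-\beta L}m\rceil$. Since $|w_i|\le1$, every $H$ with $|H|<s_1$ has $\|w_H\|\le e^{-\beta L/2}\|w\|$. If $m=1$, such an $H$ is empty.

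For the later values of $L$, use $s_0=\lceil ne^{-(2-2\zeta)L}\rceil$ and $s_1=\lceil ne^{-2L}\rceil$. The same bound on $\|w_H\|$ now follows from the bound on $E(2L)$. In both cases $s_0\ge\max\{t_n,|N|\}$, and
$$E(L)\le2e^{5\zeta L+(\beta+\zeta)L/10}\big(e^{-\gamma L}+e^{-\beta L}+e^{-\beta L/2}\big)\le e^{-\beta L/4}.$$

It follows that the squared entries of $\hat w=\sqrt n\,w/\|w\|$ are uniformly integrable. Let $\hat h=-\delta A\hat w$. Since $Aw\to0$ in measure, Proposition 3.6(3) shows that all but $o(n)$ players have either $z_i=0$ or $|z_i|>\delta|(Aw)_i|$. Therefore $\hat w-\ell\hat h\to0$ in measure, where
$$\ell_i=\mathbb 1\{z_i>0\}+\mathbb 1\{z_i=0,\ \hat h_i>y_n\}$$
and $y_n\downarrow0$ slowly. In the limit, $\ell$ is a function of $(z,\hat h)$.

Apply Lemma 3.4 to $(x,\hat w)$ with labels $\mathbb 1\{z>0\}$ and $\ell$. Both have $g\le0$ by Lemmas 3.3(1) and 3.5(2). The limit thus solves the equation of Lemma 3.3(3), and $\mathbb EW^2=1$ by uniform integrability. This is a contradiction. ∎

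**Lemma 3.10 (Descent).** *Eventually $t_n=1$.*

*Proof.* For each $U$, select an NE $x^U$ of the game induced on $U^c$, using only the edges inside $U^c$, and extend it by zero. Let $z^U$ be its shortfall. Define $P(U)=\{i\notin U:z_i^U>-2\nu\}$ if this set has at most $\varphi_1n$ elements, and $P(U)=\emptyset$ otherwise. Lemma 2.1(4) applies to this rule.

Suppose $t=t_n-1\ge1$ along a subsequence.

*Claim. If $t\le|U|=o(n)$, then eventually at most $5|U|$ out-neighbors of $U$ lie in $S\setminus(U\cup P(U))$. The same holds for in-neighbors.*

Put $L=\log(n/|U|)$, $k=\lfloor\alpha L\rfloor$ and $w=x^U-x$. The residual $r$ is supported on $U$, and $\|r\|^2\le|U|$. Proposition 3.6 gives $\|w\|^2=o(n)$, so the first case in the definition of $P(U)$ applies. Moreover,
$$\|w\|^2\le e^{2\beta L}|U|.$$
Otherwise $m=\|w\|^2\ge t_n$ and $\|r\|\le e^{-\beta L}\|w\|\le(m/n)^\beta\|w\|$, contrary to Lemma 3.9.

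Call a neighbor $i\notin U$ *exposed* if some directed walk of length between $2$ and $k+1$ starts in $U$, never returns to $U$, and ends at $i$. Suppose there are $q=4|U|+1$ exposed neighbors of the given type. Form a subgraph $F$ from $U$, one such walk for each of them, and an edge of the given type joining each of them to $U$.

Every vertex of $F$ outside $U$ has an incoming edge. Each exposed vertex supplies one more edge, either a second incoming edge or an edge into $U$. So $F$ has at least $|F|-|U|+q$ edges, while $|F|\le|U|+(k+1)q\le ne^{-L/2}$. Lemma 2.1(2) gives
$$q\le|U|+\frac{16\log d}L|F|\le2|U|+\frac q2,$$
a contradiction. Hence at most $4|U|$ neighbors are exposed.

Let $T'$ consist of the in-neighbors, outside $U$, of the unexposed neighbors. Then $B_k^-(T')$ avoids $U$, and $|T'|\le CL^2|U|$ by (1). Split $T'$ into sets of size at most $|U|$. Apply Lemma 3.8 to each, with $s_0=\lceil e^{3\beta L}|U|\rceil$ and $s_1=\lceil e^{-\gamma L}|U|\rceil$. The residual term vanishes, and we obtain
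$$\|w_{T'}\|^2\le CL^2e^{-2\gamma L/3}|U|.$$
By Lemma 2.1(1), at most $|U|$ players have $\delta(A|w_{T'}|)_i>\nu$. Contributions from $U$ can only reduce shortfalls, so every remaining unexposed neighbor in $S$ satisfies
$$z_i^U\ge z_i-\delta(A|w_{T'}|)_i>-2\nu.$$
This proves the claim.

Now take $|X|=t$ and $U_l=B_l^\pm(X;S)$, with $l\le2\alpha\log(n/t)$. These sets have at most $t$ components, and they have size $o(n)$ by (1). The claim and Lemma 2.1(4) give
$$|U_{l+1}|\le\big(6+(\varphi_1+c_1)d\big)|U_l|+Ct\log(en/t)\le\lambda|U_l|+Ct\log(en/t).$$
Thus $|U_l|\le C\log(en/t)\lambda^lt$. Since $n/t\to\infty$, the set $S$ is tame at size $t_n-1$, which contradicts the definition of $t_n$. ∎

*Proof of Theorem 3.1.* It suffices to prove part 3 for small $\beta$ and every NE $x$. If it failed along a typical sequence, we would have $\|r\|<n^{-\beta}\|w\|$. Proposition 3.6 would give $\|w\|^2=o(n)$, contradicting Lemmas 3.9 and 3.10. Part 1 follows by applying part 3 to a second NE. If part 2 failed, we could choose a typical sequence of counterexamples with $\tau\to0$, contrary to Proposition 3.6(1). ∎

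### 3.4 Beyond the Threshold

*Proof Sketch of Theorem 3.2.* In this range, small mean-square differences grow from one level of the tree to the next. The tree equation therefore has solutions with distant coordinates, even after efforts are rounded to a fine grid. A second-moment count realizes these solutions in the network with probability $e^{-o(n)}$. Concentration raises the probability to $1-o(1)$, at the cost of $o(n)$ players who do not best respond. ∎

## 4 Case Study

### 4.1 Comparative Statics: Money Redistribution

In [9], a redistribution $y\in\mathbb R^n$ replaces $f(k_i)$ by $f(k_i+y_i)$, and its infinitesimal effect is computed at interior equilibria. Theorem 3.1 gives a bound for finite redistributions that also allows free riders.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, for every $\beta>0$, whp the following holds for all $y$. Every NE $x'$ after the redistribution $y$ satisfies $\|x'-x^*\|\le n^\beta\|y\|$.*

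*Proof.* We have $x'=(\mathbf 1-\delta Ax'-\delta y)_+$. Thus $x''=\min\{x',\mathbf 1\}$ satisfies $\|x''-x'\|\le\|y\|$ and $\|x''-\mathrm{BR}(x'')\|\le(2+\|A\|)\|y\|$. Lemma 2.1(1) gives $\|A\|\le\log^2n$. Apply Theorem 3.1(3) with $\beta/2$. ∎

### 4.2 The Fraction of Free Riders

Under the same assumptions, Proposition 3.6 shows that the fraction of contributors converges to $\Pr(Z>0)$. Now let $d\to\infty$ with $\sigma^2<2$ fixed. By (4) below, this limit tends to $\Pr(\Delta+\sigma G>0)$, where $G$ is standard Gaussian and $\mathbb E(\Delta+\sigma G)_+^2=1$. It exceeds $1/2$ and approaches $1/2$ as $\sigma^2\uparrow2$. At large degree, well-posedness is thus lost just as free riders reach half of the population.

## 5 Conclusion

For identical players with quadratic utilities on random directed networks of large constant degree, the curvature ratio needed for well-posedness is asymptotic to $\sqrt{p_0/2}$. Above that level the NE is exactly unique with high probability.

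Two questions remain open. Our $d_0(\varepsilon)$ comes from compactness arguments, so we do not locate the threshold at a given degree. Below the critical ratio we construct approximate equilibria only, and it would be valuable to know whether exact equilibria also multiply there.

## References

1. D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* 15, 2005.
2. I. Akjouj, W. Hachem, M. Maïda and J. Najim. Equilibria of large random Lotka–Volterra systems with vanishing species: a mathematical approach. arXiv:2302.07820.
3. N. Allouch. On the private provision of public goods on networks. *J. Econ. Theory* 157, 2015.
4. Á. Backhausz and B. Szegedy. On the almost eigenvectors of random regular graphs. *Ann. Probab.* 47, 2019.
5. P. Bayer, G. Kozics and N. G. Szőke. Best-response dynamics in directed network games. *J. Econ. Theory* 213, 2023.
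6. Y. Bramoullé and R. Kranton. Public goods in networks. *J. Econ. Theory* 135, 2007.
7. Y. Bramoullé, R. Kranton and M. D'Amours. Strategic interaction and networks. *Amer. Econ. Rev.* 104, 2014.
8. G. Bunin. Ecological communities with Lotka–Volterra dynamics. *Phys. Rev. E* 95, 2017.
9. Y. Cheng, X. Deng and Y. Ma. Networked digital public goods games with heterogeneous players and convex costs. *WWW*, 2025.
10. M. Clenet, H. El Ferchichi and J. Najim. Equilibrium in a large Lotka–Volterra system with pairwise correlated interactions. arXiv:2205.15591.
11. S. Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. *Electron. J. Probab.* 28, 2023.
12. A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* 5, 2000.
13. U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50, 1979.
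14. H. Kesten. A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. *Math. Scand.* 25, 1969.
15. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
16. C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms* 51, 2017.
17. S. Marcus, A. M. Turner and G. Bunin. Local and collective transitions in sparsely-interacting ecological communities. *PLoS Comput. Biol.* 18, 2022.
18. W. Misiak and M. Dziubiński. Convergence rates of random-order best-response dynamics in public good games on networks. arXiv:2602.15986.
19. M. Opper and S. Diederich. Phase transition and 1/f noise in a game dynamical model. *Phys. Rev. Lett.* 69, 1992.
20. C. Papadimitriou and B. Peng. Public goods games in directed networks. *EC*, 2021.
21. F. Parise and A. Ozdaglar. A variational inequality framework for network games. *Games Econ. Behav.* 114, 2019.
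22. V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
23. V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner. Generalized Lotka–Volterra equations with random, non-reciprocal interactions: the typical number of equilibria. arXiv:2212.01837.
24. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
25. On the number of equilibria of random recurrent neural networks. arXiv:2612.43803.

## A Omitted Proofs

In the moment computations of A.3, A.4(1) and A.7, we give $A$ independent Bernoulli$(d/n)$ diagonal entries, so that all entries are i.i.d. Whp this changes only $o(n)$ rows.

### A.1 Proof of Lemma 2.1

(1) Whp $\sum_ve^{\deg v}\le Cn$, by the law of large numbers for degrees. Let $H_L$ consist of the vertices of degree above $L^2$ and their out-neighbors. Its size is at most $Cn(1+L^2)e^{-L^2}$. All row and column sums of $1_{H_L^c}A$ are at most $L^2$.

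(2) The expected number of $s$-sets spanning at least $s+j$ edges is at most $(e^2d)^s(eds/n)^j$. If $s/n\le(ed)^{-2}$ and $j\ge\max\{1,8s\log d/\log(n/s)\}$, this is at most $2^{-s}(s/n)^{1/4}$. The sum over $s$ tends to zero.

(3) We use [16, Theorem 2.1]. In an $m$-vertex graph with independent edges of probability at most $D/m$, whp the following holds. Any reduction of the edge weights at $10m/D$ or fewer vertices that leaves all degrees at most $D$ gives a matrix within $C_0\sqrt D$ of the original mean. Apply this to the bipartite graph with biadjacency matrix $A$, taking $m=2n$ and $D=2d$.

(4) There are at most $\binom sj s^{s-j}$ rooted forests with $j$ components on $s$ given vertices. The expected number of such forests in the network is thus at most
$$\binom ns\binom sj(2ds/n)^{s-j}\le(en/j)^j(2ed)^s.$$
Given the edges inside $U$ and inside $U^c$, the edge count in question is binomial with mean at most $\min\{\varphi_1,1\}ds$. By Chernoff's bound with parameter $c_1/2$, it exceeds $(\varphi_1+c_1)ds+(6/c_1)j\log(en/j)$ with probability at most $e^{-c_1^2ds/4}(en/j)^{-3j}$. For large $d$, the sum of the products over $s$ and $j$ tends to zero. Finally, $j\log(en/j)$ is increasing for $j\le n$. ∎

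### A.2 Proof of Lemma 3.3

**Step 1: The large-degree limit.** Take any sequence of solutions with $d\to\infty$ and $\sigma$ converging to a finite limit. Put $s^2=\mathbb EX^2$ and $\hat X=X/s$. For a mark $W$ with $\mathbb EW^2=1$, define
$$G_W=-d^{-1/2}\Big(\sum_jW_j-d\,\mathbb EW\Big),\qquad G=G_{\hat X}.$$
Then $Z/s=\Delta+\sigma G$ with $\Delta=\mathbb EZ/s$.

Since $\hat X\ge0$, we have $\mathbb Ee^{uG}\le e^{u^2/2}$ for $u\ge0$. The identity $\mathbb E(\Delta+\sigma G)_+^2=1$ therefore bounds $\Delta$, and $\hat X^2$ is uniformly integrable. By Lindeberg's theorem, $G$ tends to a standard Gaussian. In the limit, put $m=\mathbb E(\Delta+\sigma G)_+$ and $\varphi=\Pr(\Delta+\sigma G>0)$. Gaussian integration by parts gives
$$1=\mathbb E(\Delta+\sigma G)_+^2=\Delta m+\sigma^2\varphi.\tag{4}$$
The first equality determines $\Delta$ and shows that it has the sign of $2-\sigma^2$. If $\sigma^2<2$, then $\varphi>1/2$ and $\sigma^2\varphi<1$. Part 1 follows by compactness.

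**Step 2: Parts 2 and 3.** Take counterexamples with $d\to\infty$. In part 2, the identity $1=s(\Delta+\delta d\,\mathbb E\hat X)$ and its analogue for $X'$ give $s/s'\to1$. The pair $(G,G')$ tends to a Gaussian pair whose correlation $\varrho$ satisfies
$$\varrho=\mathbb E(\Delta+\sigma G)_+(\Delta+\sigma G')_+.$$
The right side equals $1$ at $\varrho=1$. Its derivative in $\varrho$ is $\sigma^2\Pr(\text{both factors are positive})\le\sigma^2\varphi<1$. Hence $\varrho=1$.

Put $W=X-X'$ in part 2, and $Z'=Z$ in part 3. Normalize so that $\mathbb EW^2=1$. In both cases $W=D(u_0+\sigma G_W)$, where $u_0=-\delta d\,\mathbb EW$ and
$$\mathbb 1\{Z>0,Z'>0\}\le D\le F:=\mathbb 1\{Z\ge0\text{ or }Z'\ge0\}.$$
The two bounds on $D$ differ with probability $o(1)$. Since $|u_0|\Pr(D=1)^{1/2}\le1+\sigma$, we may assume that $u_0$ and $\omega=\mathbb E\hat XW$ converge.

The variable $Q=G_W^2-d^{-1}\sum W_j^2$ is a double Poisson integral, with $\mathbb EQ^2=2$ [15]. The Mecke formula gives
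$$\mathbb E[e^{itG}G_W]=\chi\,\mathbb Ee^{itG},\qquad\mathbb E[e^{itG}Q]=\chi^2\,\mathbb Ee^{itG},$$
where $\chi=-\sqrt d\,\mathbb E[W(e^{-it\hat X/\sqrt d}-1)]\to it\omega$. Approximate $D$ and $\hat XD$ in $L^2$ by trigonometric polynomials in $G$. In the limit we obtain
$$\omega=u_0m+\sigma^2\varphi\,\omega,\qquad\mathbb EW=u_0\varphi+\sigma\omega\,\mathbb E[G;\Delta+\sigma G>0].$$
If $u_0\ne0$, then $\omega$ and $\mathbb EW$ have the sign of $u_0$. This contradicts $u_0\mathbb EW\le0$. Thus $u_0=\omega=0$, and the same approximation gives $\mathbb E[FQ]\to0$.

Adding an in-neighbor can only decrease $F$, so the Mecke formula gives $\mathbb E[F\sum W_j^2]\le d\,\mathbb EF$. Therefore
$$1=\mathbb EW^2\le\sigma^2\mathbb E[FG_W^2]+o(1)\le\sigma^2\varphi+o(1),$$
a contradiction.

**Step 3: Part 4.** Call a vertex *deep* if an infinite path of vertices with $Z_v>0$ leads into it. Let $\psi=\Pr(Z>0,\text{deep})$, and let $\psi_l$ be the analogous probability for paths of length $l$. Then $\psi_0\ge2/5$ and $\psi_{l+1}\ge2/5-e^{-d\psi_l}$, so $\psi\ge1/3$.

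Put $q=\sup_y\Pr(Z=y,\text{deep})$. Since $G$ is asymptotically Gaussian, $q/\psi\le1/2$ for large $d$. Kesten's inequality [14] implies that a sum of $j$ i.i.d. variables with atoms at most $q'\le1/2$ has atoms at most $C_0q'/\sqrt j$. The root is deep exactly when it has a deep contributing in-neighbor. There are Poisson$(d\psi)$ many of these, independent of the other in-neighbors, and their efforts have atoms at most $q/\psi$. Hence $q\le C_0q/\sqrt d$, and so $q=0$.

Call a vertex *exceptional* if it has $Z_v=0$ and an infinite path of vertices with nonnegative shortfall leads into it. Let $q_0$ be the probability of this event. An exceptional root is almost surely not deep. So there is a path of some length $l\ge1$ from another exceptional vertex to the root, whose last $l$ vertices have no deep contributing in-neighbor off the path. The Mecke formula gives $q_0\le q_0\sum_{l\ge1}(de^{-d\psi})^l$. Hence $q_0=0$. ∎

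### A.3 Proof of Lemma 3.4

Write $\mathbf b=(b_p)_p$. Fix a bounded Lipschitz function $\Psi$ on $\{0,1\}^k\times\mathbb R^k$ from a countable dense family, and rational parameters $0<\tau<s<\eta<1<K$. Let $[\cdot]$ clip to $[-K,K]$ and round to a grid of mesh $\tau$. Let $\kappa(\cdot\mid m)$ be the density of the mixture of $N(m,s^2I_k)$, with weight $1-\tau$, and the product Cauchy law, with weight $\tau$.

For labels $\ell$ and $y\in(\mathbb R^k)^n$, put $x'=[\ell y]$ and $m_i=\mathbf b-\delta(Ax')_i$. Define
$$\mathcal Z=\sum_\ell\int\prod_{i=1}^n\frac{\kappa(y_i\mid m_i)e^{\Psi(\ell_i,y_i)}}{M(x')}\,dy,\qquad M(x')=\sum_{l\in\{0,1\}^k}\int\mathbb E_A\kappa(t\mid m_1)\,e^{\Psi(l,t)}dt.$$

**Upper bound.** For fixed $x'$ the $m_i$ are i.i.d., with a law that depends only on the empirical law of $x'$. Group the pairs $(\ell,y)$ by this empirical law. Each group contributes at most $1$ to $\mathbb E\mathcal Z$, and there are polynomially many groups. Hence $\mathcal Z\le e^{\sqrt n}$ whp.

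**Lower bound.** Keep only the given labels and substitute
$$y^p=h^p+sv^p,\qquad v^p=(J_p^TJ_p+\eta^2I)^{-1/2}\xi^p,\qquad\|\xi\|^2\le4n.$$
Then $\|v\|\le\|\xi\|/\eta$ and $\|J_pv^p\|\le\|\xi^p\|$. Moreover,
$$y-m=sJv+\delta A(x'-\ell y)+\delta A(\ell h-x).$$

Call a row bad if it has an added loop, or an in-neighbor $j$ with $|y_j|>K$ or $|(\ell h-x)_j|>\tau$. The second moments of the degrees are bounded, so $\|y\|_1\le Cn$. By Cauchy–Schwarz, at most $(CK^{-1/2}+o(1))n$ rows are bad.

On the good rows, the last two terms in the display have norm at most $C\tau\sqrt n$. On the bad rows we use the Cauchy component. By concavity, the sum of $\log(1+|y_i|)$ over these rows is at most $o_K(1)n$, where $o_K(1)$ vanishes as $n\to\infty$ and then $K\to\infty$. Therefore
$$\prod_i\kappa(y_i\mid m_i)\ge s^{-kn}(2\pi)^{-kn/2}e^{-\|\xi\|^2/2}\,e^{-n(C\tau/s+o_K(1))}.$$

The substitution has Jacobian $s^{kn}\prod_p\det(J_p^TJ_p+\eta^2I)^{-1/2}$, and the ball $\|\xi\|^2\le4n$ has Gaussian measure tending to $1$. Let $n\to\infty$, $K\to\infty$, $\tau\to0$ and $s\to0$, in this order. Uniformly on the ball, the empirical laws of $(\ell,y)$ and $x'$ approach the limit laws of $(\ell,h)$ and $\ell h$. Letting finally $\eta\to0$ gives
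$$\mathbb E\Psi(\ell,h)-\log\mathbb E\sum_le^{\Psi(l,V)}\le\sum_pg(\ell^p).$$Approximation in $L^1$ of the two laws extends this inequality to bounded measurable $\Psi$. Monotone convergence then allows the value $-\infty$. Take $\Psi(l,t)=\psi(t)$ when $l$ is the label prescribed by $t$, and $\Psi(l,t)=-\infty$ otherwise. The supremum over bounded $\psi$ is the relative entropy. ∎

### A.4 Proof of Lemma 3.5

Write $F(J)=\frac12\log\det(J^TJ+\eta^2I)$. If $J-J'$ has rank at most $q$, interlacing of singular values and Jensen's inequality give
$$F(J)\le F(J')+\tfrac q2\log\big(1+\|J\|_F^2/(q\eta^2)\big).\tag{5}$$
Here $\|J\|_F^2=O(n)$.

**(1)** By (5), we may replace $J$ by $J'=I+\delta(A-\frac dn\mathbf 1\mathbf 1^T)\mathrm{diag}(\ell)$, with loops added. Fix $\ell$ with $s$ ones. Expand $\det(J'^TJ'+\eta^2I)$ into Gram determinants with $j$ columns omitted. Expand each of these multilinearly, choosing the random part in $k$ columns.

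Cross terms have mean zero. The unit columns leave $j+k$ available coordinates, so Cauchy–Binet bounds each remaining expectation by $(\sigma^2/n)^k(j+k)!/j!$. Since $(j+k)!/j!\le k!\,n^j/j!$,
$$\mathbb Ee^{2F(J')}\le\sum_j\frac{(n\eta)^{2j}}{j!^2}\sum_kk!\binom sk\Big(\frac{\sigma^2}n\Big)^k\le e^{2n\eta+2n\Gamma(s/n)+o(n)}.$$
The last step bounds each term of the inner sum by $\prod_{n/\sigma^2<i\le s}(\sigma^2i/n)$.

The function $\frac12\log(t^2+\eta^2)$ is a difference of two even convex functions with Lipschitz constant $1/(2\eta)$. As in [12], $F(J')$ is thus a difference of convex functions of the entries of $A$, each with Lipschitz constant $\delta\sqrt n/(2\eta)$.

Talagrand's inequality [24] bounds deviations of size $t$ of a convex 1-Lipschitz function of independent $[0,1]$-valued variables by $C_0e^{-t^2/C_0}$. So $F(J')\le\mathbb EF(J')+C_0\delta n/\eta$ except with probability $O(e^{-n})$. Take a union bound over the $2^n$ vectors $\ell$, and set $\eta=\sqrt\delta$.

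**(2)** Let $\Pi_j$ count the walks of length $j$ whose vertices, except possibly the last, have label $1$. Weight each walk by the product of its entries in $\Omega A\Omega$. By Lemma 2.1(3), these walks have total weight at most $2dn(\varphi d+C_0\sqrt d)^{j-1}$.

For fixed $q$, local convergence bounds the sum of $(\text{weight})^{1-q}$ over all walks of length $j$ by $nd^j(1+o_d(1))^{j+1}$. Indeed, the numbers of further neighbors of the path vertices are independent Poisson variables, and their moments above $2d-1$ vanish as $d\to\infty$. Apply Hölder's inequality, taking $q$ and then $d$ large in terms of $c'$. For some $\theta'<1$ this gives
$$\limsup_n\delta^{2j}\Pi_j/n\le C\theta'^j\qquad\text{for all }j.$$

Delete all edges at vertices of degree above $R$, and let $I-M$ be the resulting version of $J$. The network is locally a tree, so for every $j\ge1$,
$$\mathrm{tr}\,M^j=o(n),\qquad\limsup_n\|M^j\|_F^2/n\le C\theta'^j,$$
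with $C$ independent of $R$.

Let $Q=\exp(\sum_{j=1}^kM^j/j)$, so that $\det Q=e^{o(n)}$. Its Taylor coefficients in $M$ lie in $[0,1]$. The derivative of $(1-t)\exp(\sum_{j\le k}t^j/j)$ is $-t^k\exp(\sum_{j\le k}t^j/j)$, and hence
$$(I-M)Q=I-\sum_{j>k}a_jM^j,\qquad a_j\ge0,\quad\sum_ja_j=1.$$
Both series are entire and $\|M\|\le R$, so upper limits may be taken termwise. The arithmetic–geometric mean inequality gives
$$\limsup_ne^{2F(I-M)/n}\le\limsup_n\frac{\|(I-M)Q\|_F^2+\eta^2\|Q\|_F^2}n\le(1+C\theta'^{k/2})^2+C\eta^2.$$
Let $k\to\infty$, then $R\to\infty$ using (5), and then $\eta\to0$. ∎

### A.5 Proof of Lemma 3.7

On the limiting tree, $|B_l^\pm(v;\{Z\ge-\nu\})|^q$ counts $q$-tuples of vertices, each of which spans a rooted subtree. Apply the Mecke formula to this subtree. At each of its vertices, ignoring the contributions received along subtree edges increases the shortfall. The resulting shortfalls are independent copies of $Z$.

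The expectation is therefore at most the corresponding moment of a Poisson$(\lambda)$ branching process, which is at most $C_q\lambda^{lq}$. By Proposition 3.6(2) and Hölder's inequality, for each fixed $l$ and all large $n$,
$$|B_l^\pm(X;S)|\le C'_q(n/t)^{1/q}\lambda^lt\qquad\text{whenever }|X|\le t.$$
Choose $q>2/\zeta$, and then $\tau_0$ small. For $t\ge\tau n$, only finitely many values of $l$ are involved. ∎

### A.6 Proof of Lemma 3.8

**Step 1: Growth.** Put $S'=S\cup N$. We claim that, for $|X|\le s_1$ and $l\le k$,
$$|B_l^\pm(X;S')|\le\Lambda\lambda^ls_1,\qquad\Lambda=CLe^{4\zeta L}(s_0/s_1)^{1/10}.\tag{6}$$
Let $j=\lceil\log(s_0/s_1)/\log(2d)\rceil$. For $l<j$, the claim follows from (1) and $\lambda\ge(2d)^{9/10}$. For $l\ge j$,
$$B_l^\pm(X;S')\subseteq B_{l-j}^\pm\big(B_j^\pm(X)\cup N;\,S\big).$$
By (1), the set $B_j^\pm(X)\cup N$ splits into $CL$ sets of size at most $s_0$. Tameness bounds the right side by $CLe^{4\zeta L}\lambda^{l-j}s_0$. Since $\lambda^{-j}\le(s_1/s_0)^{9/10}$, this proves (6).

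**Step 2: Splitting walks.** The set $U=B_k^-(T)$ has at most $ne^{-L/2}$ vertices by (1). Each of its subsets therefore spans at most $1+\epsilon_L$ edges per vertex, where $\epsilon_L=16\log d/L$ and $k\epsilon_L\le1/2$.

By the fractional form of Hall's theorem, every edge in $U$ can divide one unit between its ends so that no vertex receives more than $1+\epsilon_L$. Let $q_e$ be the share given to the tail of $e$. If $e$ enters $v$, then
$$\sum_{e'\text{ leaving }v}q_{e'}\le q_e+\epsilon_L.\tag{7}$$

Call a walk *merging* if all its edges have $q_e\ge1/4$, and *branching* if all have $q_e\le3/4$. By (7), every walk of length at most $k$ is a merging walk followed by a branching walk: split it just before its first edge with $q_e<1/4$.

Fix a starting vertex, and sum the last shares over its merging walks of length $l$. This sum is at most $2$ for $l=1$. By (7), it grows by a factor of at most $1+4\epsilon_L$ per step. Thus each vertex starts at most $C_0$ merging walks of each length $l\le k$. Symmetrically, each vertex ends at most $C_0$ branching walks of each such length.

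**Step 3: Removing exceptional vertices.** Consider walks inside $S'\cap U$. By Step 2 and (6), at most $C_0\Lambda\lambda^ls_1$ merging walks of length $l$ end in any set of $s_1$ vertices. Hence fewer than $s_1$ vertices end more than $C_0\Lambda\lambda^l$ such walks. The same holds for the starts of branching walks.

Let $H$ be the union of these exceptional sets, for $1\le l\le k$, and of $H_L$. It is a union of $2k+1$ sets of size less than $s_1$. Put $V=(S'\cap U)\setminus H$.

The squared norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum. So the matrices counting merging or branching walks of length $l$ in $V$ have norm at most $C_0\sqrt{\Lambda\lambda^l}$. Step 2 now gives
$$\|(\delta1_VA1_V)^l\|\le C_0(l+1)\Lambda\theta^{l/2}\qquad(l\le k).$$
The matrix $R=\delta1_VA$ has norm at most $L^2$, and $R^l=(\delta1_VA1_V)^{l-1}R$. Therefore $\|R^l\|\le CL^3\Lambda\theta^{l/2}$ for $l\le k$.

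On $U$ we have $u\le Ru+r+u_H$. Iterating $k$ times from $T$ uses this inequality only on $U$, and gives
$$u_T\le R^ku+\sum_{l<k}R^l(r_U+u_H).$$
Finally, $\theta^{k/2}\le Ce^{-\gamma L}$, and for $L\ge L_1$ all powers of $L$ are absorbed by $e^{\zeta L}$. ∎

### A.7 Proof of Theorem 3.2

**Step 1: Distant solutions on the tree.** Round best responses down to multiples of $\tau'>0$. The rounded 1-fold equation has a solution by Brouwer's theorem. Along some sequence $\tau'\to0$, these solutions converge to a solution $X$ of the exact equation. Put $s^2=\mathbb EX^2$. From $\mathbb EX\ge1-\delta d\,\mathbb EX$ we get $\delta/s\le1+\sigma^2$.

For $\sigma^2>2$, equation (4) gives $\sigma^2\varphi>1$. By compactness, for $d\ge d_0(\varepsilon)$ there are $K$ and $c>0$ with
$$\sigma^2\Pr(\delta Ks<Z<Ks)>1+c,\qquad\sigma^2\Pr(\delta<Z<Ks)>c.\tag{8}$$

Iterate the rounded 2-fold equation, starting from two independent copies of the rounded solution. For the resulting exchangeable pairs $(X_l,X'_l)$, put
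$$e_l=\mathbb E(X_l-X_l')^2,\qquad\tilde e_l=\mathbb E\big[(X_l-X'_l)^2;\ \max\{X_l,X'_l\}\le Ks\big].$$
The number $e_l$ is twice the expected conditional variance of the root label given $l$ generations of the tree. It is therefore nonincreasing. The event that the root has exactly one in-neighbor gives
$$e_{l+1}\ge\sigma^2e^{-d}e_l-2\tau'.\tag{9}$$

Let $M_j$ and $m_j$ be the larger and the smaller value at in-neighbor $j$. Consider the event
$$1-\delta\textstyle\sum_jM_j>0,\qquad1-\delta\sum_jm_j\le Ks.$$
On this event both shortfalls lie in $(0,Ks]$. Up to rounding, the two responses then differ by $\delta\sum_j\pm(M_j-m_j)$. Given the unordered pairs, the signs are independent and symmetric, so the cross terms in the square have mean zero.

Choose $\rho>0$ sufficiently small, with $2\rho<\mathrm{Var}X$. If $e_l\le2\rho$ and $\tau'$ is small, then $(1-\delta\sum M_j,\,1-\delta\sum m_j)$ is close in law to $(Z,Z)$. The Mecke formula and (8) then give
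$$\tilde e_{l+1}\ge\max\{(1+c)\tilde e_l,\ c\,e_l\}-2\tau'.$$

Suppose $e_l\le2\rho$ for some first $l$. Then $l\ge1$, and (9) bounds $e_l$ below independently of small $\tau'$. The last display makes $\tilde e$ grow without bound, which is impossible. Hence $\lim_le_l\ge2\rho$.

Taking $k$ conditionally independent labelings gives a solution $\pi$ of the rounded $k$-fold equation whose coordinates have pairwise mean-square distance at least $2\rho$. The number $\rho$ depends on neither $k$ nor $\tau'$.

**Step 2: Transfer to the network.** Choose empirical laws $\pi_n\to\pi$ supported within the support of $\pi$. Let $\mathcal N$ count the $k$-tuples of profiles that have empirical law $\pi_n$ and are fixed by the rounded best response.

For a fixed tuple, the players' response vectors are i.i.d. Their law $\pi_n'$ depends only on $\pi_n$ and converges to $\pi$. Therefore
$$\mathbb E\mathcal N\ge(n+1)^{-C}e^{-n\,\mathrm{KL}(\pi_n\|\pi'_n)}=e^{-o(n)}.$$
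For the second moment, group pairs of tuples by their joint empirical law. Within a group the law of the joint response is fixed, so the group contributes at most $1$. Thus $\mathbb E\mathcal N^2\le(n+1)^C$, and $\Pr(\mathcal N>0)\ge e^{-o(n)}$.

The least number of rows of $A$ that must be changed to obtain $\mathcal N>0$ is a 1-Lipschitz function of independent rows. By the bounded differences inequality it is $o(n)$ whp. So whp there are $k$ profiles with joint empirical law $\pi_n$ in which all but $o(n)$ players are within $\tau'$ of their best responses. Efforts lie in $[0,1]$, and choosing $\tau'^2<\tau$ completes the proof. ∎
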